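# A Short Proof of the Performance Bound for State Regularized Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning (RL) agents often reuse data collected under other dynamics. Xue et al. (2023) justify this with a lower bound on the return of any policy whose stationary state distribution is close to the optimal one of a homomorphous MDP. Their proof needs an auxiliary policy, a Wasserstein coupling and an imitation learning bound. In this paper, we show that all three can be removed. We replay one trajectory in the other dynamics and apply Pinsker's inequality to one function of the state. For rewards $r(s,a)$, the form used to define the return in the original paper, this proves the theorem with the same hypotheses and constants. That paper also writes rewards as $r(s,a,s')$, and under this reading its statement is false. Our proof covers such rewards at the cost of one extra term, whose coefficient is optimal.

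## 1 Introduction

When the dynamics of an environment change, good actions may change a great deal while good states stay the same. State Regularized Policy Optimization (SRPO) [1] exploits this by keeping the learner's state distribution close to the optimal state distribution of another environment. Its main guarantee, Thm. 4.2 of [1], bounds the resulting loss in return by

$$
\frac{\lambda_1\lambda_2\varepsilon_m+2\lambda_1+\sqrt2R_{\max}\sqrt{\varepsilon_s}}{1-\gamma}.
$$

Here $\varepsilon_m$ measures the dynamics shift, $\varepsilon_s$ measures the mismatch of state distributions, and $\lambda_1,\lambda_2$ are Lipschitz constants.

The published proof has four parts. It compares the two optimal value functions by a recursion. It then asserts the existence of a policy that reproduces the reference state distribution exactly. It bounds the return of this policy by a Wasserstein coupling. Finally, it passes to the learner through an imitation bound [2]. The last step is not valid as written, because that bound concerns state-action distributions, while the hypothesis controls only states.

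This paper compares the learner with the reference policy directly. The key observation is that, up to the term $2\lambda_1$ already present in the bound, the reward is a function of the state. Pinsker's inequality then applies to the very distributions that the hypothesis controls. The proof becomes a chain of three inequalities, one for each term.

The proof also settles which rewards are allowed. For $r(s,a)$ we obtain exactly the published bound. For general $r(s,a,s')$ that bound cannot be proved, since it fails in a one-dimensional example. We give two corrected versions for this case.

## 2 Background

### 2.1 Preliminaries

We use the setting of [1]. An MDP is a tuple $(\mathcal S,\mathcal A,T,r,\gamma,\rho_0)$ with $\mathcal A=(-1,1)$, $|r|\leqslant R_{\max}$, discount $\gamma\in(0,1)$ and initial distribution $\rho_0$. We write $T'\in(T,\varepsilon_m)$ if $|T(s,a)-T'(s,a)|<\varepsilon_m$ for all $s,a$. This hypothesis is defined in [1] for deterministic dynamics, so $s_{t+1}=T(s_t,a_t)$ throughout. Policies may be stochastic, and dynamics, rewards and policies are measurable.

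The return of a policy $\pi$ is $\eta_T(\pi)=\mathbb E\sum_{t\geqslant0}\gamma^tr(s_t,a_t,s_{t+1})$. Its stationary state distribution is $d_T^\pi=(1-\gamma)\sum_{t\geqslant0}\gamma^t\,\mathrm{Law}(s_t)$. These definitions give

$$
(1-\gamma)\,\eta_T(\pi)=\mathbb E_{s\sim d^\pi_T,\;a\sim\pi(\cdot|s)}\;r(s,a,T(s,a)).\tag{1}
$$

As in [1], each MDP has an optimal policy $\pi_T^*$ whose value $V_T^*$ solves the Bellman optimality equation. We write $d_T^*$ for its state distribution and $Q_T^*(s,a)=r(s,a,T(s,a))+\gamma V_T^*(T(s,a))$. Iterating $Q^*_T\leqslant V^*_T$ shows that every trajectory of $T$ satisfies

$$
\sum_{t\geqslant0}\gamma^tr(s_t,a_t,s_{t+1})\leqslant V_T^*(s_0).\tag{2}
$$

The standing assumptions of [1] are that the reward is $\lambda_1$-Lipschitz and the dynamics are $\lambda_2$-inverse Lipschitz in the action:

$$
|r(s,a,x)-r(s,b,x)|\leqslant\lambda_1|a-b|,\qquad |a-b|\leqslant\lambda_2|T(s,a)-T(s,b)|.\tag{3}
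$$

In [1], the return, the Bellman equation and the SRPO objective are defined with $r(s,a)$, while the Lipschitz assumption and the proofs use $r(s,a,s')$. To treat both at once, we measure the dependence on the next state by

$$
\kappa=\sup_{s,a}\ \sup_{x,y\in T(s,\mathcal A)}|r(s,a,x)-r(s,a,y)|.
$$

A reward of the form $r(s,a)$ has $\kappa=0$.

Our only outside tool is Pinsker's inequality [3]. For probability measures $P,Q$ and measurable $f$ with $|f|\leqslant R$,

$$
\mathbb E_Qf-\mathbb E_Pf\leqslant R\sqrt{2D_{\mathrm{KL}}(P\|Q)}.\tag{4}
$$

Its standard proof is recalled in Appendix A.3.

### 2.2 Related Work

**Bounds under dynamics shift.** The theorem and the notion of homomorphous MDPs are due to Xue et al. [1]. We also keep their estimate on the distance between two actions that reach the same state. Our first step is one direction of their Lem. A.1, proved along a trajectory instead of by recursion. Translating actions so as to reproduce a next state appears earlier in sim-to-real transfer [4]. A follow-up [5] relaxes the reachability assumption and obtains different constants. Its analysis retains the auxiliary policy and the imitation bound. We know of no other proof of the theorem.

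**Matching stationary distributions.** Bounding a difference of returns by a divergence between stationary distributions is standard. Xu et al. [2] do so with state-action distributions, and Daoudi et al. [6] do so across dynamics with transition distributions. It is also known that state distributions do not determine behavior. Kim et al. [7] match state pairs for this reason, and Bergerault et al. [8] give examples in Markov games. Our example is an instance of this phenomenon that satisfies all the assumptions of [1].

## 3 Comparing Returns through States

In this section, an example first shows what a state distribution fails to determine. We then describe the comparison that it does support.

### 3.1 Motivating Example

Let $\mathcal S=\mathcal A=(-1,1)$ and $T(s,a)=T'(s,a)=a$. Let $\rho_0$ be uniform on $\{-c,c\}$, where $0<c<1$. For $\alpha,\beta\geqslant0$, not both zero, set

$$
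r(s,a,s')=-\alpha|s+a|-\beta|s+s'|.
$$

Then (3) holds with $\lambda_1=\alpha$ and $\lambda_2=1$, and $\kappa=2\beta$.

The optimal policy $\pi^*(s)=-s$ alternates between the two initial states and earns $0$. The policy $\hat\pi(s)=s$ stays where it starts and earns $-2c(\alpha+\beta)$ at each step. Both have state distribution $\rho_0$, and yet

$$
\eta_T(\pi^*)-\eta_T(\hat\pi)=\frac{c\,(2\lambda_1+\kappa)}{1-\gamma}.\tag{5}
$$

Thus even in a single MDP, equal state distributions can hide a loss of almost $2\lambda_1+\kappa$ per step.

### 3.2 State-based Surrogate of the Reward

The example is the worst case. At a given state, changing the action alters the reward by at most $2\lambda_1$, and changing the successor alters it by at most $\kappa$. We can therefore replace the reward by the surrogate

$$
f(s)=\mathbb E_{b\sim\pi^*_{T'}(\cdot|s)}\;r(s,b,T'(s,b)),\tag{6}
$$

the mean reward of the reference policy at $s$. It gives the reference return exactly, and it overestimates the learner's reward by at most $2\lambda_1+\kappa$. Since $f$ depends only on the state, Eq. (4) compares its two averages. It remains to compare the two optimal returns, which we do by replaying an optimal trajectory of $T$ in $T'$.

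## 4 Theoretical Analysis

In this section, we state the performance bound, determine its scope, and record a further consequence of the replay argument. Assumption (3) is in force throughout, and all proofs are in Appendix A.

**Definition 4.1** (homomorphous MDPs [1]). Two MDPs that differ only in their dynamics $T$ and $T'$ are *homomorphous* if $T(s,\mathcal A)=T'(s,\mathcal A)$ for every state $s$.

This is the equal reachability condition of [1], written for deterministic dynamics.

**Theorem 4.2.** *Let the MDPs with dynamics $T$ and $T'\in(T,\varepsilon_m)$ be homomorphous. Every policy $\hat\pi$ with $D_{\mathrm{KL}}(d^{\hat\pi}_T\|d^*_{T'})\leqslant\varepsilon_s$ satisfies*

$$
\eta_T(\hat\pi)\geqslant\eta_T(\pi_T^*)-\frac{\lambda_1\lambda_2\varepsilon_m+2\lambda_1+\kappa+\sqrt2R_{\max}\sqrt{\varepsilon_s}}{1-\gamma}.\tag{7}
$$

For rewards $r(s,a)$ we have $\kappa=0$, and this is exactly Thm. 4.2 of [1]. For other rewards the extra term is unavoidable.

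**Proposition 4.3.** *Neither the coefficient $2$ of $\lambda_1$ nor the coefficient $1$ of $\kappa$ in Eq. (7) can be lowered. In particular, Thm. 4.2 of [1] is false for general rewards $r(s,a,s')$.*

The original constants do hold for all rewards if the constraint is placed on pairs of consecutive states. Let $\mu_T^\pi=(1-\gamma)\sum_{t\geqslant0}\gamma^t\,\mathrm{Law}(s_t,s_{t+1})$, and let $\mu_T^*$ be this distribution under $\pi_T^*$.

**Theorem 4.4.** *If the condition on $\hat\pi$ in Thm. 4.2 is strengthened to $D_{\mathrm{KL}}(\mu^{\hat\pi}_T\|\mu^*_{T'})\leqslant\varepsilon_s$, then Eq. (7) holds with $\kappa$ deleted.*

The second theorem of [1] concerns the action gap. The two MDPs have action gap at least $\Delta$ if their optimal policies are deterministic and $V_U^*(s)-Q_U^*(s,a)\geqslant\Delta$ for $U\in\{T,T'\}$, all $s$ and all $a\neq\pi_U^*(s)$.

**Theorem 4.5.** *Let the MDPs with dynamics $T$ and $T'\in(T,\varepsilon_m)$ be homomorphous, with action gap at least $\Delta>\frac{\lambda_1\lambda_2\varepsilon_m}{1-\gamma}$. Then $d_T^*=d_{T'}^*$.*

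This implies Thm. 4.3 of [1], whose threshold is larger by the factor $2-\gamma$.

## 5 Conclusion and Discussion

In this work, we reduced the SRPO performance bound to a replayed trajectory, a pointwise comparison of rewards and Pinsker's inequality. The argument proves the published bound for rewards $r(s,a)$ and gives the necessary correction for rewards that depend on the next state.

**Limitations and Future Work.** Like the original theorem, our results assume deterministic dynamics with equal reachability. The surrogate (6) may also shorten the analysis of [5], where reproducing one transition can take several steps.

## References

[1] Z. Xue, Q. Cai, S. Liu, D. Zheng, P. Jiang, K. Gai, and B. An. State regularized policy optimization on data with dynamics shift. In *NeurIPS*, 2023. arXiv:2306.03552.

[2] T. Xu, Z. Li, and Y. Yu. Error bounds of imitating policies and environments. In *NeurIPS*, 2020.

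[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Chapter 4. Oxford University Press, 2013.

[4] P. Christiano, Z. Shah, I. Mordatch, J. Schneider, T. Blackwell, J. Tobin, P. Abbeel, and W. Zaremba. Transfer from simulation to real world through learning deep inverse dynamics model. arXiv:1610.03518, 2016.

[5] Z. Xue, L. Feng, J. Xu, K. Kang, X. Wen, B. An, and S. Yan. Policy regularization on globally accessible states in cross-dynamics reinforcement learning. In *ICML*, 2025.

[6] P. Daoudi, C. Prieur, B. Robu, M. Barlier, and L. Dos Santos. A conservative approach for few-shot transfer in off-dynamics reinforcement learning. In *IJCAI*, 2024.

[7] G.-H. Kim, J. Lee, Y. Jang, H. Yang, and K.-E. Kim. LobsDICE: Offline learning from observation via stationary distribution correction estimation. In *NeurIPS*, 2022.

[8] A. Bergerault, V. Cevher, and N. Mehr. Matching multiple experts: On the exploitability of multi-agent imitation learning. arXiv:2602.21020, 2026.

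## A Additional Derivations and Proofs

### A.1 Proof of Theorem 4.2

Write $\delta=\lambda_1\lambda_2\varepsilon_m$.

*Replay.* Let $(s_t,a_t)_{t\geqslant0}$ be a trajectory of $\pi_T^*$ in $T$. By Def. 4.1, there are actions $b_t$ with $T'(s_t,b_t)=T(s_t,a_t)$. By (3),

$$
|a_t-b_t|\leqslant\lambda_2|T(s_t,a_t)-T(s_t,b_t)|=\lambda_2|T'(s_t,b_t)-T(s_t,b_t)|\leqslant\lambda_2\varepsilon_m.\tag{8}
$$

So $(s_t,b_t)_{t\geqslant0}$ is a trajectory of $T'$ through the same states, and each reward changes by at most $\delta$. By (2), the original trajectory earns at most $V^*_{T'}(s_0)+\delta/(1-\gamma)$. This bound does not involve the $b_t$, so they need not be chosen measurably. Taking expectations gives

$$
(1-\gamma)\,\eta_T(\pi_T^*)\leqslant(1-\gamma)\,\eta_{T'}(\pi_{T'}^*)+\delta.\tag{9}
$$

*Surrogate.* Let $f$ be given by (6), so $|f|\leqslant R_{\max}$. Any two actions satisfy $|a-b|\leqslant2$, and $T'(s,b)\in T(s,\mathcal A)$. Hence

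$$
r(s,b,T'(s,b))\leqslant r(s,a,T'(s,b))+2\lambda_1\leqslant r(s,a,T(s,a))+2\lambda_1+\kappa .
$$

Averaging over $b\sim\pi^*_{T'}(\cdot|s)$ gives $f(s)\leqslant r(s,a,T(s,a))+2\lambda_1+\kappa$ for all $s,a$. Therefore

$$
\begin{aligned}
(1-\gamma)\,\eta_T(\pi_T^*)
&\leqslant \mathbb E_{d^*_{T'}}f+\delta &&\text{by (9) and (1)}\\
&\leqslant \mathbb E_{d^{\hat\pi}_T}f+\delta+R_{\max}\sqrt{2\varepsilon_s} &&\text{by (4)}\\
&\leqslant (1-\gamma)\,\eta_T(\hat\pi)+2\lambda_1+\kappa+\delta+R_{\max}\sqrt{2\varepsilon_s} &&\text{by the bound on $f$ and (1).}
\end{aligned}
$$

Dividing by $1-\gamma$ gives Eq. (7). ∎

### A.2 Proofs of the Other Results in Sec. 4

**Proof of Proposition 4.3.** The example of Sec. 3.1 satisfies the hypotheses of Thm. 4.2 with $\varepsilon_s=0$ and any $\varepsilon_m>0$. Let $c\to1$ and $\varepsilon_m\to0$ in (5). The case $\beta=0$ gives the claim for $\lambda_1$, and the case $\alpha=0$ gives the claim for $\kappa$. For $\alpha=0$ and $\beta=1$, the bound of [1] predicts no loss at all, whereas the loss is $2c/(1-\gamma)$. ∎

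**Proof of Theorem 4.4.** Let $g(s,x)=r(s,0,x)$. Then $|g|\leqslant R_{\max}$ and $|r(s,a,x)-g(s,x)|\leqslant\lambda_1$. Hence

$$
\begin{aligned}
(1-\gamma)\,\eta_{T'}(\pi^*_{T'})&\leqslant\mathbb E_{\mu^*_{T'}}g+\lambda_1
\leqslant\mathbb E_{\mu^{\hat\pi}_T}g+\lambda_1+R_{\max}\sqrt{2\varepsilon_s}\\
&\leqslant(1-\gamma)\,\eta_T(\hat\pi)+2\lambda_1+R_{\max}\sqrt{2\varepsilon_s},
\end{aligned}
$$

where the middle step is (4). Combining this with (9) proves the claim. ∎

**Proof of Theorem 4.5.** Estimate (8) holds for any actions with $T(s,a)=T'(s,b)$, so trajectories can be replayed in either direction. Fix a state $s$. As in [1], we may assume by symmetry that $V_T^*(s)\geqslant V_{T'}^*(s)$. Replay in $T'$ the trajectory of $\pi_T^*$ from $s_0=s$. Applying (2) from time $1$ gives

$$
Q^*_{T'}(s,b_0)\geqslant\sum_{t\geqslant0}\gamma^tr(s_t,b_t,s_{t+1})\geqslant V_T^*(s)-\frac{\delta}{1-\gamma}>V^*_{T'}(s)-\Delta .
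$$

The action gap forces $b_0=\pi^*_{T'}(s)$, so $T(s,\pi_T^*(s))=T'(s,\pi^*_{T'}(s))$. As $s$ was arbitrary, the two optimal policies generate the same state sequence from every initial state. ∎

### A.3 Derivation of Pinsker's Inequality

For completeness we recall the textbook argument for (4) [3]. We may assume $K=D_{\mathrm{KL}}(P\|Q)<\infty$. Put $h=dP/dQ$ and $\psi(u)=\log\mathbb E_Qe^{-uf}$. Then $\psi(0)=0$ and $\psi'(0)=-\mathbb E_Qf$. Also $\psi''\leqslant R^2$, since $\psi''$ is the variance of $f$ under a tilted measure. Jensen's inequality and Taylor's formula give, for $u>0$,

$$
-u\,\mathbb E_Pf-K\leqslant\log\mathbb E_P\big[e^{-uf}/h\big]\leqslant\psi(u)\leqslant-u\,\mathbb E_Qf+\frac{u^2R^2}{2}.
$$

Thus $\mathbb E_Qf-\mathbb E_Pf\leqslant K/u+uR^2/2$. The infimum of the right side over $u>0$ is $R\sqrt{2K}$.

### A.4 Discussions on the Theoretical Analysis

**The assumptions actually used.** The proof of Thm. 4.2 uses the closeness of $T$ and $T'$ only in (8), at the replayed pairs $(s_t,b_t)$. It therefore also gives the pointwise version noted in Appendix A.5 of [1]. The action space enters only through its diameter. For a metric action space of diameter $D$, the term $2\lambda_1$ in Eq. (7) becomes $D\lambda_1$.

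**The imitation step of the original proof.** The proof in [1] uses the claim that two policies in one MDP, with state distributions at KL divergence at most $\varepsilon_s$, have returns within $\sqrt2R_{\max}\sqrt{\varepsilon_s}/(1-\gamma)$. The example of Sec. 3.1 with $\beta=0$ refutes this claim even for rewards $r(s,a)$. The theorem survives for these rewards because its term $2\lambda_1$ covers the direct comparison of the learner with the reference policy.
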